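# TenIPS with Too Large a Rank: Higher-Order SVD Pays Only for the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

TenIPS completes a tensor by reweighting the observed entries by their inverse propensities and truncating the higher-order SVD (HOSVD) at a target rank $R$. In practice $R$ usually exceeds the true rank $r$. For an order-$N$ tensor of side $I$, the standard analysis then charges for every fitted parameter and bounds the squared error by $O(RI+R^N)$. We show that the HOSVD does not pay for its superfluous factors. Up to lower-order terms, its subspaces capture as much noise as they would capture from an independent sample. For order-3 tensors with known, nonuniform propensities, TenIPS therefore has risk of order $I+R^3$. For every $N\ge3$ and noise of constant variance $v$, the risk is $(1+o(1))\,v(NrI+R^N)$. In both cases, overestimating the rank is asymptotically free when $R=o(I^{1/N})$, and this scale is sharp. A single update of higher-order orthogonal iteration destroys the property, and so does exact least squares. The noise may be discrete, skewed and heteroskedastic, and no spectral gap is needed at the target rank.

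## 1 Introduction

The truncated HOSVD [DDV00a] is the simplest estimator of a tensor with low multilinear rank. It is often used only to initialize higher-order orthogonal iteration (HOOI) [DDV00b], which is minimax optimal at the correct rank when the signal is strong enough [ZX18]. At the correct rank, both methods are well understood. There are entrywise bounds [XZ19], exact phase transitions [LCC25], and results for heteroskedastic noise [ZCW22, AZ24].

Less is known when the target rank is too large. The usual tool is a bound on the noise captured by *any* subspaces of dimension $R$, which has order $RI+R^N$ [ZX18, HWZ22]. This parameter count governs the guarantees for over-parameterized Riemannian methods [LZ22]. It also governs the rank-adaptive bound for one-step HOSVD in [KLX+25], which in addition needs a spectral gap at the target rank. Gerard and Hoff [GH17] derive Stein's unbiased risk estimate for the truncated HOSVD under i.i.d. Gaussian noise and use it to select ranks. Their formula depends on random eigenvalue gaps and does not by itself give a rate. Errors independent of the target rank are known for gradient descent from a small initialization in the tubal-rank model [LGW+26].

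Our question comes from Yang, Ding, Wu and Udell [YDWU21], who introduced TenIPS for entries missing not at random. In their fourth synthetic experiment, TenIPS remains stable as the target rank passes the true rank, unlike the SVD of an unfolding. Their general bound cannot explain this, because it divides by a spectral gap that vanishes when $R>r$. We ask what an overestimated rank actually costs.

We find that it costs the size of the core and, to leading order, nothing else. At $R=I^{1/N}$ this improves the standard bound by a factor of order $I^{1/N}$. We also show that the term $RI$ is real for HOOI and for least squares, so refining the HOSVD can increase its error polynomially.

Sections 2 and 3 give the notation and the model. Section 4 recalls the algorithms, and Section 5 states and discusses the results. The general theorem is in Appendix A, and the remaining proofs are in Appendix B.

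## 2 Notations

**Basics.** The order $N\ge3$ and the rank $r$ are fixed, and $I\to\infty$. We put $[I]=\{1,\dots,I\}$ and $J=I^{N-1}$. Constants $c,C$ depend only on $N$, $r$ and the constants in the assumptions. We write $x\lesssim y$ for $x\le Cy$, and $x\prec y$ for $x\le C(\log I)^Cy$. For symmetric matrices these symbols refer to the semidefinite order $\preceq$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(I^{-D})$ for every $D$.

**Matrices and tensors.** All tensors lie in $\mathbb R^{I\times\dots\times I}$, with entries indexed by $\mathbf a=(a_1,\dots,a_N)$. The mode-$n$ unfolding of $\mathcal X$ is $\mathcal X^{(n)}\in\mathbb R^{I\times J}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, coordinate vectors are $e_a$, and $|T|=(T^*T)^{1/2}$.

**Products.** The operator $M_1\otimes\dots\otimes M_N$ sends $\mathcal X$ to $\mathcal X\times_1M_1\cdots\times_NM_N$.

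## 3 Problem setting

Each entry of $\mathcal B$ is observed independently with probability $\mathcal P_{\mathbf a}$, and $\Omega$ is the binary mask. The reweighted tensor $\mathcal Y_{\mathbf a}=\Omega_{\mathbf a}\mathcal B_{\mathbf a}/\mathcal P_{\mathbf a}$ satisfies
$$\mathcal Y=\mathcal B+\mathcal Z,\tag{1}$$
where $\mathcal Z$ has independent centered entries with variances $v_{\mathbf a}=\mathcal B_{\mathbf a}^2(1-\mathcal P_{\mathbf a})/\mathcal P_{\mathbf a}$. The propensities may depend on $\mathcal B$ in any way.

We treat every model of the form (1) with independent centered noise. Let $v_{\min}$ and $v_{\max}$ be the extreme variances. We use the following assumptions, with constants $\psi>0$ and $v_0\in(0,1]$.

- **A1.** Every $|\mathcal B_{\mathbf a}|$ is at most $\psi$, and every $\mathcal Z_{\mathbf a}$ has sub-Gaussian norm at most $\psi$.
- **A2.** In each mode-$n$ unfolding, any two rows have at least $v_0J$ columns in which both variances are at least $v_0$.

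For TenIPS with propensities bounded away from 0 and 1, A1 holds for bounded $\mathcal B$. A2 says that any two parallel slices are both bounded away from zero at a constant fraction of positions.

The stronger condition $v_{\min}\ge v_0$ holds for data bounded away from zero, such as ratings. It also holds when the observations carry independent noise with variance bounded below. The variances are all equal for uniformly sampled sign tensors and in Gaussian tensor denoising.

## 4 Methodology

> **Algorithm 1 (TenIPS [YDWU21]).** Input: $\mathcal Y$ and a target rank $\mathbf R=(R_1,\dots,R_N)$.
> 1. For each $n$, let $\Pi_n$ project onto the top $R_n$ eigenvectors of $G_n=\mathcal Y^{(n)}\mathcal Y^{(n)\top}$.
> 2. Return $\Pi_{\mathbf R}\mathcal Y$, where $\Pi_{\mathbf R}=\Pi_1\otimes\dots\otimes\Pi_N$.

> **Algorithm 2 (one HOOI update in mode 1 [DDV00b]).** Input: $\mathcal Y$ and rank-$R$ projectors $P_2,\dots,P_N$.
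> 1. Let $P_1$ project onto the top $R$ left singular vectors of $\mathcal Y^{(1)}(P_2\otimes\dots\otimes P_N)$.
> 2. Return $(P_1\otimes\dots\otimes P_N)\mathcal Y$.

We abbreviate the rank $(R,\dots,R)$ to $R$. By orthogonality, the risk of Algorithm 1 is
$$\operatorname{Risk}(\mathbf R):=\mathbb E\|\Pi_{\mathbf R}\mathcal Y-\mathcal B\|_F^2=\operatorname{Bias}(\mathbf R)+\mathbb E\|\Pi_{\mathbf R}\mathcal Z\|_F^2,\tag{2}$$
where $\operatorname{Bias}(\mathbf R)=\mathbb E\|\mathcal B-\Pi_{\mathbf R}\mathcal B\|_F^2$. The bias is nonincreasing in each $R_n$, so any cost of a large rank lies in the second term.

If $\mathcal Z$ in that term were replaced by an independent copy, the term would equal
$$\operatorname{Core}(\mathbf R):=\mathbb E\sum_{\mathbf a}v_{\mathbf a}(\Pi_{\mathbf R})_{\mathbf{aa}}\in\Big[v_{\min}\prod_nR_n,\ v_{\max}\prod_nR_n\Big].$$
Our general result, Theorem 3 in Appendix A, says that this replacement is asymptotically valid.

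## 5 Error analysis

### 5.1 Error of TenIPS: special case

We first take $\mathcal B$ to have exactly low rank. The singular value condition below holds if $\|\mathcal B\|_F\gtrsim I^{N/2}$ and the unfoldings have bounded condition number.

**Theorem 1.** *Assume A1 and $v_{\min}\ge v_0$. Let $\mathcal B$ have multilinear rank $(r,\dots,r)$, with $r\ge1$ and $\sigma_r(\mathcal B^{(n)})\ge c_0I^{N/2}$ for all $n$. Suppose that $N=3$ or that all variances are equal. Then $\operatorname{Risk}(r)\lesssim I$, and uniformly over $r\le R\le I/2$,*
$$(1-o(1))\,v_{\min}(NrI+R^N)\le\operatorname{Risk}(R)\le(1+o(1))\big(\operatorname{Risk}(r)+v_{\max}R^N\big).$$
*If all variances equal $v$, then*
$$\operatorname{Risk}(R)=(1+o(1))\,v\,(NrI+R^N).$$

The last formula counts the parameters in the *true* factors and in the *fitted* core. The ratio $\operatorname{Risk}(R)/\operatorname{Risk}(r)$ is at most $1+o(1)$ when $R\ll I^{1/N}$, and it diverges when $R\gg I^{1/N}$.

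For comparison, the uniform noise bound guarantees risk $O(I)$ only for bounded $R$. It is loose throughout $1\ll R\ll I^{1/(N-1)}$. The minimax lower bound of order $RI+R^3$ in [KLX+25] concerns tensors whose rank really is $R$, so there is no conflict. For $N=3$, the squared relative error is of order $I^{-2}$ for all $r\le R\le I^{1/3}$. The bound of [YDWU21, Theorem 4], which also allows estimated propensities, is $O(I^{-1}\log I)$ and requires $R=r$.

*Proof idea (the full proof is in Appendix B).* We replace each $\Pi_n$ by a smooth function of $G_n$ and integrate by parts in each noise entry. The leading term is $\operatorname{Core}(\mathbf R)$. The next term measures how the projectors respond to the noise, through sums of reciprocal eigenvalue differences. On average, the eigenvalues of $G_n$ are at least $\sqrt{J/I}=I^{N/2-1}$ apart, up to a constant. This spacing is of order one for a matrix, but it grows when $N\ge3$ and makes the response small. Much of the work goes into the second-order remainder, which matters because reweighting noise is skewed and the eigenvectors may be localized.

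### 5.2 Error after refinement

**Theorem 2.** *Assume A1, $v_{\min}\ge v_0$ and $\operatorname{rank}\mathcal B^{(1)}\le r$. There is a constant $C_1$ such that the following holds w.o.p. when $(\log I)^{C_1}\le R\le I$. For all inputs $P_2,\dots,P_N$ simultaneously, the output $\widehat{\mathcal X}$ of Algorithm 2 satisfies*
$$\|\widehat{\mathcal X}-\mathcal B\|_F^2\ge cRI.$$

After relabeling modes, this covers every iterate of sequential HOOI from the first update on. It also covers the best rank-$(R,\dots,R)$ approximation of $\mathcal Y$, which is a fixed point of the update. In the setting of Theorem 1, with $(\log I)^{C_1}\le R\le I^{1/N}$, all these estimators are worse than TenIPS by a factor of at least $cR$.

*Proof.* Write $Y,Z$ for the mode-1 unfoldings and $P=P_2\otimes\dots\otimes P_N$. For fixed $P$, the Hanson–Wright inequality (F2 in Appendix B) gives $\|ZP\|_F^2\ge v_0IR^{N-1}/2$ with probability at least $1-2\exp(-cIR^{N-1})$. The tuples of projectors have an $I^{-N}$-net of size $\exp(CIR\log I)$. So w.o.p. the bound holds for all $P$, with $1/3$ in place of $1/2$.

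Lemma 4(c) below gives $\|ZP\|^2\prec IR+R^{N-1}$ for all $P$. For large $C_1$ it follows that
$$\sum_{i>2r}\sigma_i^2(ZP)\ge v_0IR^{N-1}/4.$$
This sum has at most $R^{N-1}$ nonzero terms. By the Eckart–Young theorem and Weyl's inequality,
$$\|\widehat{\mathcal X}-\mathcal B\|_F^2\ge\sum_{r<i\le R}\sigma_i^2(YP)\ge\sum_{r<i\le R}\sigma_{i+r}^2(ZP)\ge\frac{v_0(R-r)I}{4}.\qquad\square$$

## 6 Conclusion

The HOSVD chooses the subspace of each mode without reference to the other modes. As a result, its superfluous directions do not combine to fit the noise, and an overestimated rank costs only the enlarged core. Methods that coordinate the modes lose this protection.

The results have three limits. They concern cubical tensors with propensities bounded away from zero. They do not cover propensities estimated from the same mask. Finally, when $N\ge4$ and the slices have unequal total variances, the heteroskedastic bias of the SVD [ZCW22] can exceed $RI$, and Theorem 3 then adds little to the uniform bound. It would be interesting to treat diagonally corrected HOSVD in that regime.

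## Appendix A. Error of TenIPS: general case

The general theorem allows unequal target ranks and a tensor $\mathcal B$ of any rank. Fix $C_0=C_0(\psi)\ge1$ such that $\|\mathcal Z^{(n)}\|\le C_0\sqrt J/5$ w.o.p.

**Theorem 3.** *Assume A1 and A2. Suppose that $r=0$, or that $\sigma_r(\mathcal B^{(n)})\ge C_0\sqrt J$ for all $n$. For every real $R\in[I^{1/N},I/2]$ and every target rank $\mathbf R$ with $\max_nR_n\le R$,*
$$\Big|\,\mathbb E\|\Pi_{\mathbf R}\mathcal Z\|_F^2-\operatorname{Core}(\mathbf R)\Big|\le CR^{-1/16}\big(R^N+\operatorname{Bias}(r)\big).$$

By (2), whenever $r\le R_n\le R$ for all $n$, this gives the oracle inequality
$$\operatorname{Risk}(\mathbf R)\le(1+CR^{-1/16})\operatorname{Risk}(r)+v_{\max}\prod_nR_n+CR^{N-1/16}.$$

Weights $\widehat{\mathcal P}$ estimated from independent data also fit model (1). Conditionally on them, the mean tensor has entries $\mathcal B_{\mathbf a}\mathcal P_{\mathbf a}/\widehat{\mathcal P}_{\mathbf a}$, and Theorem 3 does not need this tensor to have low rank.

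## Appendix B. Proofs of Theorems 1 and 3

We use four standard facts. In F1 and F2, the random entries are independent and centered, with sub-Gaussian norm at most $\psi$.

- **F1** (net bounds [Ver18]). Let $Z$ be $m\times n$, and let $O$ be a fixed matrix of rank $d$ with $\|O\|\lesssim1$. Then $\|ZO\|\lesssim\sqrt m+\sqrt d+u$ with probability at least $1-2e^{-u^2}$. Also $\|ZZ^\top-\mathbb EZZ^\top\|\lesssim\sqrt{mn}+m$ with probability at least $1-2e^{-m}$.
- **F2** (Hanson–Wright [RV13]). For fixed $M\succeq0$ and $\delta>0$, we have $|\xi^\top M\xi-\mathbb E\xi^\top M\xi|\le\delta\operatorname{tr}M$ with probability at least $1-2\exp(-c_\delta\operatorname{tr}M/\|M\|)$.
- **F3** (convex concentration [Tal95]). A convex 1-Lipschitz function of independent variables in $[-b,b]$ exceeds its median by $ub$ with probability at most $2e^{-u^2/16}$.
- **F4** (Daleckii–Krein [Bha97]). In an eigenbasis of a symmetric matrix $G$, the derivative $Df(G)[X]$ has entries $f_{ij}X_{ij}$. Here $f_{ij}=(f(\lambda_i)-f(\lambda_j))/(\lambda_i-\lambda_j)$, read as $f'(\lambda_i)$ when $\lambda_i=\lambda_j$.

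In B.1–B.5 we work under the assumptions of Theorem 3 and take $I$ large. Put
$$\Lambda=\sqrt{J/I}\ge\sqrt I,\qquad\ell=R^{7/8},\qquad\eta=\ell\Lambda.$$
Statements about one mode are written for mode 1 and hold for every mode. The unfoldings $Y,Z,B$ have columns $x_k,z_k,b_k$. We write $G=YY^\top$, identify $\mathbf a$ with $(a,k)\in[I]\times[J]$, and set $D_a=\operatorname{diag}(v_{ak}:k\in[J])$.

### B.1 Bounds on the noise and the spectrum

**Lemma 4.** *The following hold w.o.p.*

*(a) $\max_{\mathbf a}|\mathcal Z_{\mathbf a}|\le\log I$ and $\|Z\|\le C_0\sqrt J/5$.*

*(b) For all $w\in[0,1]^J$, we have $\|\sum_kw_kz_kz_k^\top\|\prec I+\sum_kw_k$.*

*(c) Let $s,t\ge1$ and $M=M_2\otimes\dots\otimes M_N$, where $0\preceq M_n\preceq\mathrm{Id}$ and $\operatorname{tr}M_n\le t$. Let $Q_1,\dots,Q_I\succeq0$ have a sum with norm at most 1 and trace at most $s$. For all such choices,*
$$\sum_a\operatorname{tr}(Q_aZD_aMD_aZ^\top)\prec s(I+t^{N-1})+It.$$
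*The same holds with every $D_a$ replaced by $\mathrm{Id}$.*

Taking $s=t=1$ in (c) gives
$$|\langle\mathcal Z,\xi_1\otimes\dots\otimes\xi_N\rangle|\prec\sqrt I\,\prod_n\|\xi_n\|\quad\text{for all vectors }\xi_n.\tag{3}$$

*Proof.* Part (a) follows from sub-Gaussian tails and F1.

For (b), apply F1 to each set of $m$ columns with $u^2=I+Cm\log I$, and take a union bound. This proves the claim for indicator vectors. Every $w$ is a convex combination of indicators of sets of size at most $\lceil\sum_kw_k\rceil$.

For (c), we may take $s$ and $t$ to be integers at most $I$. By multilinearity, we may take each $M_n$ to be a projector of rank at most $t$. For fixed $M$, let
$$\Phi(Z)=\sup_{(Q_a)}\Big(\sum_a\|Q_a^{1/2}ZD_aM\|_F^2\Big)^{1/2}.$$
This is a seminorm bounded by $C\|Z\|_F$, so it is convex and $C$-Lipschitz. By F1, with probability at least $3/4$,
$$\Phi(Z)^2\le s\max_a\|ZD_aM\|^2\lesssim s(I+t^{N-1}).$$
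Truncate the entries at $\log I$, which changes nothing on the event in (a). Apply F3 with $u^2=CIt\log I$. A union bound over $s$, $t$ and an $I^{-N}$-net of the projectors completes the proof. The argument with $\mathrm{Id}$ in place of $D_a$ is identical. $\square$

For real $\mu$, define
$$T_y=(G-\mu-\mathrm iy)^{-1},\qquad T=T_\eta,\qquad\alpha_a=|T|_{aa}.$$
The next lemma adapts the Schur complement bound on the density of states from [ESY09]. Part (b) takes the place of eigenvector delocalization, which we cannot assume under unequal variances.

**Lemma 5.** *The following hold w.o.p., for all real $\mu$ and all $y\ge\eta$.*

*(a) Every interval of length $y$ contains $O(y/\Lambda)$ eigenvalues of $G$, and $\operatorname{tr}|T_y|\prec\min(1/\Lambda,I/y)$.*

*(b) There are nonnegative vectors with $\alpha\le\alpha'+\alpha''$, $\|\alpha'\|_1\prec1/\eta$ and $\|\alpha''\|_2\prec J^{-1/2}$.*

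*Proof.* We first show that w.o.p., for all $\mu$ and all $y\ge\eta$,
$$y\operatorname{tr}\operatorname{Im}T_y\le\log^2I\qquad\text{or}\qquad\sum_a|(T_y)_{aa}|^2\lesssim1/J.\tag{4}$$

Fix $\mu,y,a$. Let $Y_{-a}$ be $Y$ without row $a$, and put
$$g=Y_{-a}Y^\top e_a,\qquad A=\operatorname{Im}(Y_{-a}Y_{-a}^\top-\mu-\mathrm iy)^{-1}.$$
The Schur complement formula gives
$$\operatorname{Im}(T_y)_{aa}=|(T_y)_{aa}|^2(y+g^\top Ag).\tag{5}$$

Let $Y_*=B_*+Z_*$ consist of the columns $k$ of $Y_{-a}$ for which $v_{ak}\ge v_0$. By A2 and F1, w.o.p. $Z_*Z_*^\top\succeq(v_0^2J/2)\mathrm{Id}$. If $O$ projects onto the row space of $B_*$, then w.o.p. $\|Z_*O\|\lesssim\sqrt I$. Hence
$$Y_*Y_*^\top\succeq Z_*(\mathrm{Id}-O)Z_*^\top\succeq cJ\,\mathrm{Id}.$$

Condition on all entries except $\xi=(Z_{ak})_{k:\,v_{ak}\ge v_0}$. Since $Y_*$ has full row rank, $g=Y_*(\xi+\xi_0)$ for a fixed $\xi_0$. Moreover $Y_*^\top AY_*\succeq cJM$ for a fixed $M\succeq0$ with the same nonzero eigenvalues as $A$. In particular $\|M\|\le1/y$.

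Outside an event of probability $3\exp(-cy\operatorname{tr}A)$, we have
$$\xi^\top M\xi\ge\tfrac{v_0}2\operatorname{tr}M,\qquad2\xi^\top M\xi_0\ge-\xi_0^\top M\xi_0-\tfrac{v_0}4\operatorname{tr}M.$$
The first inequality is F2. The second holds because $\xi^\top M\xi_0$ is sub-Gaussian with variance proxy $C\|M\|\,\xi_0^\top M\xi_0$. Together they give $g^\top Ag\gtrsim J\operatorname{tr}A$.

Interlacing gives $y\,|\operatorname{tr}A-\operatorname{tr}\operatorname{Im}T_y|\le2$. So w.o.p., if $y\operatorname{tr}\operatorname{Im}T_y>\frac12\log^2I$, then (5) yields
$$\operatorname{Im}(T_y)_{aa}\gtrsim J\,|(T_y)_{aa}|^2\operatorname{tr}\operatorname{Im}T_y\quad\text{for every }a.$$
Summing over $a$ gives the second alternative in (4). A polynomially fine grid extends (4) to all $|\mu+\mathrm iy|\le I^{N+2}$. Beyond that range the second alternative is immediate, since $\|G\|\lesssim I^N$.

Either alternative gives $\operatorname{tr}\operatorname{Im}T_y\lesssim1/\Lambda$, which proves the eigenvalue count. For the other claims, use
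$$|T_y|\lesssim\int_y^\infty\operatorname{Im}T_u\,\frac{du}u.$$
Taking traces and using $\|T_u\|\le1/u$ completes (a). For (b), take $y=\eta$ and split the integral according to which alternative holds at $u$. The diagonal of $\operatorname{Im}T_u$ has $\ell_1$ norm at most $\log^2I/u$ in the first case. It has $\ell_2$ norm $\lesssim\min(J^{-1/2},\sqrt I/u)$ in the second. $\square$

We call the event on which Lemmas 4 and 5 hold in all modes the *good event*.

### B.2 Smooth projectors

Let $\varphi(x)=\frac12+\frac1\pi\arctan x$, and fix the integer $q=33N^2$. For each mode, choose deterministic numbers
$$K_n\in[R^{15/16},R+R^{15/16}],\qquad\eta_n\in[\eta,q\eta].$$
Define a random threshold $\mu_n$ and a smooth projector $H_n$ by
$$\operatorname{tr}\varphi\Big(\frac{G_n-\mu_n}\eta\Big)=K_n,\qquad H_n=\varphi\Big(\frac{G_n-\mu_n}{\eta_n}\Big).\tag{6}$$
The threshold is unique, and it is smooth in $G_n$ by the implicit function theorem. Put $\mathsf H=H_1\otimes\dots\otimes H_N$ and $\beta=\|\mathcal B-\Pi_{(r,\dots,r)}\mathcal B\|_F^2$.

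**Lemma 6.** *We have*
$$\Big|\mathbb E\langle\mathcal Z,\mathsf H\mathcal Z\rangle-\mathbb E\sum_{\mathbf a}v_{\mathbf a}\mathsf H_{\mathbf{aa}}\Big|\prec R^{-1/4}(R^N+\mathbb E\beta).$$

The proof occupies the rest of B.2, B.3 and B.4. Call a quantity *negligible* if it is $\prec R^{-1/4}(R^N+\beta)$. Put
$$W=R^N+IR,\qquad\varepsilon=R^{-3/4}+\sqrt{R/I}.$$
Since $R\le I\le R^N$, we have $W/\Lambda\lesssim R^{N-1/2}$. For the same reason, $IR^{-1/4}$, $R\sqrt I$, $I\sqrt R\,\varepsilon$ and $\beta/\sqrt I$ are negligible.

**Integration by parts.** We use the usual approximate form of Stein's identity [Ste81, KKP96]. Let $g_{\mathbf a}=(\mathsf H\mathcal Z)_{\mathbf a}$, and let $\partial$ denote differentiation in $\mathcal Z_{\mathbf a}$. A tilde denotes evaluation after replacing $\mathcal Z_{\mathbf a}$ by a number between $0$ and $\mathcal Z_{\mathbf a}$, and $\sup$ ranges over that number. Taylor expansion at $0$ gives
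$$|\mathbb E\mathcal Z_{\mathbf a}g_{\mathbf a}-v_{\mathbf a}\mathbb E\,\partial g_{\mathbf a}|\le\mathbb E\big[(|\mathcal Z_{\mathbf a}|^3+v_{\mathbf a}|\mathcal Z_{\mathbf a}|)\sup|\partial^2\tilde g_{\mathbf a}|\big].$$

Formulas (9), (15) and (16) below hold everywhere. They bound these derivatives by polynomials in $I$ and $\|\mathcal Z\|_F$, so the complement of the good event contributes $O(1)$. Since $\partial g_{\mathbf a}=\mathsf H_{\mathbf{aa}}+((\partial\mathsf H)\mathcal Z)_{\mathbf a}$, it suffices to show that
$$S_1=\Big|\sum_{\mathbf a}v_{\mathbf a}((\partial\mathsf H)\mathcal Z)_{\mathbf a}\Big|\qquad\text{and}\qquad S_2=\sum_{\mathbf a}\sup|\partial^2\tilde g_{\mathbf a}|$$
are negligible on the good event. We work on that event through B.4.

**Location of the threshold.** Write $\mu=\mu_1$, $H=H_1$ and $M=H_2\otimes\dots\otimes H_N$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, with eigenvectors $u_i$. Define
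$$t_i=|\lambda_i-\mu-\mathrm i\eta|^{-1},\qquad\rho=|T|^2/\operatorname{tr}|T|^2.$$
We have $|\varphi(x)-\mathbf 1(x>0)|\lesssim1/(1+|x|)$ and $\eta\operatorname{tr}|T|\prec\ell$. Therefore
$$|\#\{i:\lambda_i>\mu\}-K_1|\prec\ell,\qquad|\operatorname{tr}H-K_1|\prec\ell.\tag{7}$$
In particular $\operatorname{tr}H\lesssim R$, $\lambda_{r+1}>\mu$, and at least $I/4$ eigenvalues lie in $[0,\mu]$.

**The signal.** Let $\beta_i=\|B^\top u_i\|^2$ and $\mathcal S=\{i\le r:\lambda_i\ge2\mu\}$. We have $|\sqrt{\beta_i}-\sqrt{\lambda_i}|\le\|Z\|$ for all $i$, and $\sum_{i>r}\beta_i\le\beta$. For $i\le r$, Weyl's inequality gives $\sqrt{\lambda_i}\ge4C_0\sqrt J/5\ge4\|Z\|$, so $\beta_i\lesssim\lambda_i$.

If $i\le r$ and $i\notin\mathcal S$, then $\lambda_{r+1}>\lambda_i/2\ge8\|Z\|^2$. Hence $\beta_{r+1}\gtrsim\lambda_{r+1}\gtrsim\beta_i$. It follows that
$$\sum_{i\notin\mathcal S}\beta_i\lesssim\beta,\qquad t_i\beta_i\lesssim1\quad(i\in\mathcal S).$$

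For $i\in\mathcal S$, the $i$th eigenvalue of $\rho$ is $\lesssim(\mu^2+\eta^2)/(I\lambda_i^2)$, because $I/4$ eigenvalues lie in $[0,\mu]$. Also $\eta\le J\lesssim\lambda_i$ and $\mu<\lambda_{r+1}\lesssim\beta+J$. These bounds give, for $y\ge\eta$,
$$\operatorname{tr}(|T_y|BB^\top)\lesssim1+\beta/y,\qquad\operatorname{tr}(\rho BB^\top)\lesssim\Lambda^2+\beta.\tag{8}$$

**The first derivative.** Let $f(\lambda)=\varphi((\lambda-\mu)/\eta_1)$. Define the matrix $Q_a$ by
$$Q_a\xi=Df(G)[e_a\xi^\top+\xi e_a^\top]\,e_a.$$
We have $\partial G=e_ax_k^\top+x_ke_a^\top$. Differentiating (6) gives
$$\partial\mu=2x_k^\top\rho e_a,\qquad(\partial H)e_a=Q_ax_k-(\partial\mu)f'(G)e_a.\tag{9}$$

The divided differences of $f$ satisfy
$$0\le f_{ij}\lesssim\max\{f(\lambda_i),f(\lambda_j)\}\min(t_i,t_j).$$
By symmetry it is enough to check this with $t_j$ in place of the minimum. It is immediate if $|\lambda_i-\lambda_j|\ge1/(2t_j)$. Otherwise the mean value theorem gives $f_{ij}\lesssim\eta t_j^2\lesssim f(\lambda_j)t_j$.

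By F4, $Q_a$ is symmetric. If $\gamma_i$ and $\xi_i$ are the coordinates of $e_a$ and $\xi$ in the eigenbasis, then
$$0\le\xi^\top Q_a\xi=\frac12\sum_{i,j}f_{ij}(\gamma_i\xi_j+\gamma_j\xi_i)^2\le2\sum_{i,j}f_{ij}\gamma_i^2\xi_j^2.$$
Consequently
$$\|Q_a\|\lesssim\alpha_a,\qquad Q_a\lesssim|T|,\qquad Q_a\lesssim\alpha_aH+H_{aa}|T|.\tag{10}$$
The sum $Q=\sum_aQ_a$ also satisfies $Q\lesssim\sum_j\min(\operatorname{tr}|T|,It_j)\,u_ju_j^\top$. Hence
$$\|Q\|\prec1/\Lambda,\qquad\operatorname{tr}Q\prec R/\Lambda,\qquad\operatorname{tr}(QBB^\top)\prec I+\beta/\Lambda.\tag{11}$$

### B.3 The first-order term

By (9), the contribution of mode 1 to the sum in $S_1$ is
$$\sum_a\operatorname{tr}(Q_aYD_aMZ^\top)-2\sum_ae_a^\top\rho\,YD_aMZ^\top f'(G)e_a.$$

Apply Cauchy–Schwarz to the first sum and write $Y=Z+B$. By Lemma 4(c) and (11), its absolute value is at most
$$\Big(\sum_a\operatorname{tr}(Q_aYD_aMD_aY^\top)\Big)^{1/2}\big(\operatorname{tr}(QZMZ^\top)\big)^{1/2}\prec\Big(\frac W\Lambda+I+\frac\beta\Lambda\Big)^{1/2}\Big(\frac W\Lambda\Big)^{1/2}.$$
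This is negligible.

For the second sum, apply Lemma 4(c) to the matrices $\rho e_ae_a^\top\rho$, whose sum $\rho^2$ has trace at most 1. Together with (8), this gives
$$\sum_a\|M^{1/2}D_aY^\top\rho e_a\|^2\prec W+\Lambda^2+\beta.$$
Since $\eta^2f'(G)^2\lesssim H$, Lemma 4(c) also gives $\|f'(G)ZM^{1/2}\|_F^2\prec W/\eta^2$. By Cauchy–Schwarz, the second sum is $\prec(W+\beta)/\Lambda+\sqrt W$ in absolute value. Thus $S_1$ is negligible.

### B.4 The second-order term

**Stability under a change of one entry.** By A1 and Lemma 4(a), $\|\tilde G-G\|\prec\sqrt I$. Monotonicity in (6) gives $|\tilde\mu-\mu|\le\|\tilde G-G\|$. So $\Delta=(\tilde G-\tilde\mu)-(G-\mu)$ satisfies $\|\Delta\|\prec\sqrt I$, and in particular $\|\Delta\|\le\eta/2$. The resolvent identity gives
$$\|(\tilde T_y-T_y)\xi\|\le\frac{\|\Delta\|}y\,\|T_y\xi\|\qquad(y\ge\eta).\tag{12}$$

Thus $|\tilde T_y|^2$ and $|T_y|^2$ are comparable in the semidefinite order. This gives $\tilde\rho\lesssim\rho$. Operator monotonicity of the square root gives $|\tilde T_y|\lesssim|T_y|$. Inequality (12) also holds after a common real shift of $\mu$ and $\tilde\mu$. Hence $\tilde H\lesssim H$, because
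$$H=\frac{\eta_1}\pi\int_0^\infty\big|(G-\mu-u-\mathrm i\eta_1)^{-1}\big|^2\,du.$$
Therefore $\tilde Q_a$ satisfies (10) with the original, untilded right-hand sides. Bound (3) also holds for $\tilde{\mathcal Z}$.

**Weighted sums.** Put $h_{n,b}=(H_n)_{bb}^{1/2}$. Then
$$\|\tilde H_ne_b\|\lesssim h_{n,b},\qquad\sum_bh_{n,b}^2\lesssim R,\qquad\sum_bh_{n,b}\lesssim\sqrt{IR}.$$
Lemma 5(b) and Hölder's inequality give
$$\sum_a\alpha_ah_{1,a}\prec\frac\varepsilon\Lambda,\qquad R\sum_a\alpha_a^2\prec\frac\varepsilon{\Lambda^2},\qquad\eta^{-1/2}\sum_a\alpha_a^{3/2}\prec\frac{\ell^{-2}+I^{-1/2}}{\Lambda^2}.\tag{13}$$

Let $w\in[0,1]^J$ and $\omega=I+\sum_kw_k$. For each row $a$ and every $A\succeq0$, Lemma 4(a,b) implies
$$\sum_kw_k\sup\tilde z_k^\top A\tilde z_k\prec\omega\operatorname{tr}A,\qquad\sum_kw_k\sup\tilde x_k^\top A\tilde x_k\prec\omega\operatorname{tr}A+\operatorname{tr}(ABB^\top).\tag{$*$}$$
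We use two weights on $k=(a_2,\dots,a_N)$:

- $w'_k=\prod_{n\ge2}h_{n,a_n}$, for which $\omega\lesssim(IR)^{(N-1)/2}\le R\Lambda^2$;
- $w''_k=\prod_{n\ge3}h_{n,a_n}$, for which $\omega\lesssim I(IR)^{(N-2)/2}\le\sqrt{IR}\,\Lambda^2$.

Let $d_{n,\mathbf a}=\sup\|(\partial\tilde H_n)e_{a_n}\|$. Combine (9) and (10) with the inequality $\|\tilde Q_a\xi\|^2\le\|\tilde Q_a\|\,\xi^\top\tilde Q_a\xi$. This gives
$$d_{1,\mathbf a}^2\lesssim\sup\Big[\alpha_a\,\tilde z_k^\top(\alpha_aH+H_{aa}|T|)\tilde z_k+\alpha_a\,b_k^\top|T|b_k+\eta^{-2}\rho_{aa}\,\tilde x_k^\top\rho\tilde x_k\Big].$$
By $(*)$, (8) and (13),
$$\sum_{a,k}w_kd_{1,\mathbf a}^2\prec\frac{\omega\varepsilon}{\Lambda^2}+1+\frac\beta I.\tag{14}$$

Now expand $\partial^2g_{\mathbf a}=2(\partial\mathsf H)_{\mathbf{aa}}+((\partial^2\mathsf H)\mathcal Z)_{\mathbf a}$ by the product rule. Up to relabeling modes, there are three kinds of terms.

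**(i) One derivative on $H_1$ and one on $\mathcal Z$.** These terms total at most $C\sum_{a,k}d_{1,\mathbf a}(w'_k)^2$. By Cauchy–Schwarz and (14), this is
$$\prec(R\varepsilon+1+\beta/I)^{1/2}(IR^{N-1})^{1/2}=R^{N/2}\,(I\varepsilon+I/R+\beta/R)^{1/2}.$$
It is negligible, since $I\varepsilon\lesssim R^{N-3/4}$.

**(ii) One derivative on each of $H_1$ and $H_2$.** By (3), and by (14) in both modes, these terms total
$$\prec\sqrt I\sum_{\mathbf a}w''_k\,(d_{1,\mathbf a}^2+d_{2,\mathbf a}^2)\prec I\sqrt R\,\varepsilon+\sqrt I+\beta/\sqrt I.$$
This is negligible.

**(iii) Two derivatives on $H_1$.** Put $X=\partial G-(\partial\mu)\mathrm{Id}$. We have $\partial^2G=2e_ae_a^\top$ and
$$H=\frac12\mathrm{Id}+\frac1\pi\int_{\eta_1}^\infty\operatorname{Re}T_y\,dy.$$
Differentiating the identity $\operatorname{tr}(|T|^2X)=0$ gives
$$\partial^2\mu=2\rho_{aa}-2\operatorname{Re}\operatorname{tr}(TX\rho X).\tag{15}$$
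Hence $(\partial^2H)e_a=p_a+\Xi e_a$, where
$$\begin{aligned}p_a&=Q_ae_a-2\rho_{aa}f'(G)e_a,\\ \Xi&=\frac2\pi\int_{\eta_1}^\infty\operatorname{Re}(T_yXT_yXT_y)\,dy+2\operatorname{Re}\operatorname{tr}(TX\rho X)\,f'(G).\end{aligned}\tag{16}$$

*The part involving $\Xi$.* We use the inequalities
$$\|T_yXT_yXT_y\|\le y^{-1}\big\||T_y|^{1/2}X|T_y|^{1/2}\big\|^2,\qquad|\operatorname{tr}(TX\rho X)|\le\big\||T|^{1/2}X\rho^{1/2}\big\|_F^2,$$
and $(\partial\mu)^2\le4\rho_{aa}\,x_k^\top\rho x_k$. With the stability bounds, they give
$$\|\tilde\Xi\|\lesssim\int_\eta^\infty|T_y|_{aa}\,\tilde x_k^\top|T_y|\tilde x_k\,\frac{dy}y+\Big(\frac{\alpha_a}\eta+\frac{\rho_{aa}}{\eta^2}\Big)\tilde x_k^\top\rho\tilde x_k+\frac{\rho_{aa}}\eta\,\tilde x_k^\top|T|\tilde x_k.$$
By $(*)$, (8) and Lemma 5(a),
$$\sum_{a,k}w'_k\sup\|\tilde\Xi\|\prec R+\beta/I.$$
By (3), the contribution to $S_2$ is $\prec R\sqrt I+\beta/\sqrt I$, which is negligible.

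*The part involving $p_a$.* It remains to bound
$$\sum_{\mathbf a}\sup\big|\langle\tilde{\mathcal Z},\ \tilde p_a\otimes\tilde H_2e_{a_2}\otimes\dots\otimes\tilde H_Ne_{a_N}\rangle\big|.\tag{17}$$
By (10), $\|\tilde p_a\|\lesssim m_a:=\alpha_ah_{1,a}+\rho_{aa}/\eta$. By (13),
$$\sum_am_a\prec\varepsilon/\Lambda,\qquad\sum_am_a^2\prec\varepsilon/\Lambda^2.$$

First consider (17) without tildes. The vector $p_a$ does not depend on $k$, so Lemma 4(c) with $s=1$ gives
$$\sum_{a,k}|p_a^\top ZMe_k|\lesssim\sqrt J\,\|ZM\|\sum_am_a\prec\sqrt I\,(IR+R^{N-1})^{1/2}\,\varepsilon.$$
This is negligible. We now remove the tildes from (17) one factor at a time.

- Replacing $\tilde{\mathcal Z}$ by $\mathcal Z$ changes a single entry. The total cost is $\prec\sum_{a,k}m_a(w'_k)^2\prec R^{N-1}$.

- We have $\|(\tilde H_2-H_2)e_{a_2}\|\prec d_{2,\mathbf a}$. By (3), replacing this factor costs $\prec\sqrt I\sum_{\mathbf a}w''_k(m_a^2+d_{2,\mathbf a}^2)$. This obeys the bound in (ii). The other modes are identical.

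- To replace $\tilde p_a$, use
$$Q_ae_a=-\frac2\pi\int_{\eta_1}^\infty\operatorname{Re}\big((T_y)_{aa}T_ye_a\big)\,dy,\qquad f'(G)=\frac1\pi\operatorname{Im}T_{\eta_1}.$$
Here $|(T_y)_{aa}|\le\alpha_a$ and $\|T_ye_a\|^2\le\alpha_a/y$. The resolvent identity and (12) give $|(\tilde T_y-T_y)_{aa}|\lesssim\|\Delta\|\alpha_a/y$ and $|\tilde\rho_{aa}-\rho_{aa}|\lesssim\|\Delta\|\rho_{aa}/\eta$. Thus
$$\|\tilde p_a-p_a\|\prec\sqrt I\,\big(\eta^{-1/2}\alpha_a^{3/2}+\eta^{-2}\rho_{aa}\big).$$
By (3) and (13), the total cost is $\prec IR(\ell^{-2}+I^{-1/2})=IR^{-3/4}+R\sqrt I$.

All three costs are negligible. So $S_2$ is negligible, and Lemma 6 is proved. $\square$

### B.5 Proof of Theorem 3, the general case

The tails of $\varphi$ are too heavy to compare $H_n$ with $\Pi_n$ directly, so we combine several scales. Let $F$ be the distribution function with density proportional to $\prod_{j=1}^q(j^2+x^2)^{-1}$. Partial fractions give
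$$F(x)=\sum_{j=1}^qc_j\,\varphi(x/j),\qquad\sum_jc_j=1.$$
Put $L=R^{1/32}$. By the choice of $q$,
$$|F(x)-\mathbf 1(x>0)|\lesssim L^{1-2q}\le I^{-2N}\qquad\text{for }|x|\ge L.$$

Let $F_n=F((G_n-\mu_n)/\eta)$ and $\mathsf F=F_1\otimes\dots\otimes F_N$. By multilinearity, Lemma 6 holds with $\mathsf F$ in place of $\mathsf H$. On the good event, (7) gives $|\operatorname{tr}F_n-K_n|\prec\ell$. By Lemma 5(a), only $O(L\ell)=O(R^{29/32})$ eigenvalues lie within $L\eta$ of $\mu_n$.

*Upper bound.* Take $K_n=R_n+R^{15/16}$. By (7), at least $R_n$ eigenvalues exceed $\mu_n+L\eta$. Since $F_n$ and $\Pi_n$ commute,
$$\Pi_{\mathbf R}\preceq\mathsf F+CI^{-2N}\mathrm{Id}.$$
The difference of the two sides is positive semidefinite and has trace $O(R^{N-1/16})$. So its diagonal, weighted by the variances, also sums to $O(R^{N-1/16})$. Lemma 6 now gives
$$\mathbb E\|\Pi_{\mathbf R}\mathcal Z\|_F^2\le\mathbb E\langle\mathcal Z,\mathsf F\mathcal Z\rangle+O(1)\le\operatorname{Core}(\mathbf R)+CR^{-1/16}(R^N+\mathbb E\beta).$$

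*Lower bound.* If some $R_n<2R^{15/16}$, then $\operatorname{Core}(\mathbf R)\lesssim R^{N-1/16}$ and there is nothing to prove. Otherwise take $K_n=R_n-R^{15/16}$. At most $R_n$ eigenvalues exceed $\mu_n-L\eta$, so
$$\mathsf F\preceq\Pi_{\mathbf R}+CI^{-2N}\mathrm{Id}.$$
The same argument gives the reverse inequality. Finally, $\mathbb E\beta=\operatorname{Bias}(r)$. $\square$

### B.6 Proof of Theorem 1, the special case

Now $R$ is any integer in $[r,I/2]$. For large $I$ the hypotheses of Theorem 3 hold, and we apply it with the parameter $\max(R,I^{1/N})$. Pathwise bounds below hold w.o.p., and the exceptional event contributes $O(1)$ to expectations.

**Expansion of the bias.** Fix a mode and take the compact SVD $B=U\Sigma V^\top$. Put $A=YV=U\Sigma+ZV$. By F1, $\|ZV\|\lesssim\sqrt I$.

Let $s=vJ$ if all variances equal $v$, and let $s=0$ otherwise. Put $D=\mathbb EZZ^\top-s\,\mathrm{Id}$. Then $D=0$ for equal variances, and $\|D\|\lesssim I^{(N+1)/2}$ when $N=3$. By F1,
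$$G-s\,\mathrm{Id}=AA^\top+D+E,\qquad\|E\|\lesssim I^{N/2}.$$

Let $\Pi$ project onto the top $R$ eigenvectors of $G$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Weyl's inequality gives $\|\Pi^\perp(G-s\,\mathrm{Id})\|\lesssim I^{(N+1)/2}$. Multiplying the last display by $\Pi^\perp$ on the left and $A(A^\top A)^{-1}$ on the right gives
$$\Pi^\perp A=\Pi^\perp(G-s\,\mathrm{Id})\,\Pi^\perp A(A^\top A)^{-1}-\Pi^\perp(D+E)A(A^\top A)^{-1}.$$
Since $\sigma_r(A)\gtrsim I^{N/2}$, this shows that $\|\Pi^\perp A\|\lesssim\sqrt I$. Substituting that bound back shows that the first term on the right is $O(1)$. Also $A(A^\top A)^{-1}=U\Sigma^{-1}+O(I^{1/2-N})$. Therefore
$$\Pi^\perp U\Sigma=-\Pi^\perp(ZV+\Gamma)+O(1),\qquad\Gamma:=DU\Sigma^{-1},\tag{18}$$
where $\Gamma$ is deterministic and $\|\Gamma\|_F\lesssim\sqrt I$. In particular $\|\Pi^\perp B\|_F^2\lesssim I$.

**Upper bound.** Summing (18) over the modes at rank $r$ gives $\operatorname{Bias}(r)\lesssim I$. For equal variances it gives $\operatorname{Bias}(r)\le vNrI+O(\sqrt I)$. Theorem 3 and (2) now yield
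$$\operatorname{Risk}(R)=\operatorname{Bias}(R)+\operatorname{Core}(R)+o(I+R^N)\le\operatorname{Bias}(r)+v_{\max}R^N+o(I+R^N).\tag{19}$$

**Lower bound.** We check that the extra directions do not absorb $ZV$. Let $P$ be the Kronecker product of the rank-$r$ HOSVD projectors of the other modes. By (18) in those modes,
$$\|(\mathrm{Id}-P)V\|_F\le\|B(\mathrm{Id}-P)\|_F/\sigma_r(B)\lesssim J^{-1/2}.$$
Hence $\|\Pi ZV\|_F\le\|\Pi ZP\|_F+O(1)$. Theorem 3 at the target rank $(R,r,\dots,r)$ then gives $\mathbb E\|\Pi ZV\|_F^2=o(I+R^N)$.

Next,
$$\|\Pi^\perp(ZV+\Gamma)\|_F^2\ge\|ZV\|_F^2-\|\Pi ZV\|_F^2+2\langle\Gamma,ZV\rangle-2\|\Gamma\|_F\|\Pi ZV\|_F.$$
We have $\mathbb E\langle\Gamma,ZV\rangle=0$ and $\mathbb E\|ZV\|_F^2\ge v_{\min}rI$. So (18) implies
$$\mathbb E\|\Pi^\perp B\|_F^2\ge v_{\min}rI-o(I+R^N).$$

Regard the $\Pi_n$ as commuting projectors on tensors. Then
$$\mathrm{Id}-\Pi_1\cdots\Pi_N\succeq\sum_n\Pi_n^\perp-\sum_{m<n}\Pi_m^\perp\Pi_n^\perp.$$
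If $U_m$ is the mode-$m$ factor of $\mathcal B$, then (18) gives
$$\|\Pi_m^\perp\Pi_n^\perp\mathcal B\|_F\le\|\Pi_m^\perp U_m\|\,\|\Pi_n^\perp\mathcal B\|_F\lesssim I^{1-N/2}.$$
Thus $\operatorname{Bias}(R)\ge v_{\min}NrI-o(I+R^N)$.

Together with (19) and $\operatorname{Core}(R)\ge v_{\min}R^N$, this proves the lower bound in Theorem 1. In particular $\operatorname{Risk}(r)\gtrsim I$, so (19) gives the stated upper bound. For equal variances, (19) and the lower bound agree to leading order. $\square$
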